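# How long does CTC take to become peaky?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeyer, Schlüter and Ney proved that a feed-forward network trained with CTC on a one-label example converges to a 100% error rate. Their simulation suggests the same for a model with perfect memory. We show that their theorem does not extend to this model, and we determine what holds in its place. The loss always tends to zero, but only after a long all-blank plateau. On $T$ frames, gradient descent with a fixed step size of at most 2 needs $\Omega(T^2\ln T)$ steps to leave the plateau. Gradient flow leaves it at time $(\frac23+o(1))T^2\ln T$. For large $T$, the flow then converges to a peak of exactly two frames if $T$ is even and exactly three frames if $T$ is odd. In the odd case the peak has a single frame for a stretched-exponential time before it widens.

## 1 Introduction

Training with connectionist temporal classification (CTC) (Graves et al., 2006) typically passes through two stages. At first the model outputs only blanks. Later the labels appear as narrow peaks.

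Zeyer et al. (2021) gave a formal analysis on the topology $\mathtt B^*\mathtt a^+\mathtt B^*$. They proved that a feed-forward network converges from uniform initialization to an all-blank output. That network cannot represent a narrow peak on their input, so their theorem covers only the first stage. To describe networks that can fit anything, they introduced the *memory model*, which has free logits in every frame. For $T=100$ they report that it too converges to a 100% error rate, with blank probability above 93% in each frame.

We analyze the whole training trajectory of this model on their example. Training time is $\tau=2\eta i$ after $i$ steps of size $\eta$.

- For every $T$ and every $\eta\le2$, the loss tends to zero (Theorem 4.1). The all-blank state is therefore transient.
- The loss stays at $1+o(1)$, with an all-blank output, until $\tau=(\frac13-o(1))T^2\ln T$ for fixed $\eta\le 2$, and until $\tau=(\frac23-o(1))T^2\ln T$ for gradient flow (Theorem 5.3).
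- The constant $\frac23$ is optimal: by time $(\frac23+o(1))T^2\ln T$, the loss of the flow is $o(1)$ (Theorem 6.5).
- Every interval of frames is a global optimum, but for large $T$ the flow selects the central two or three frames (Theorem 7.1).

The memory model ignores its input and shares no parameters between frames. Both stages thus arise from the loss and the training dynamics alone. For comparison, framewise cross entropy with a given alignment makes the same model error-free in one step.

## 2 Related Work

The closest work is Zeyer et al. (2021), from which we take the example and the model. The two stages are already visible in Graves et al. (2006), and peaky behavior was studied experimentally by Bluche et al. (2015) and Zeyer et al. (2017). Li and Wang (2019) simulated CTC training on a free output matrix and described a suppression phase followed by a peaking phase. We know of no published bound on the duration of the first phase or the width of the resulting peak.

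Schroeter et al. (2019) relate a small Poisson-binomial counting loss to concentration of the output on few frames. The value of the CTC loss cannot give such a conclusion, since wide and narrow peaks both have loss zero.

Global convergence combined with long plateaus is known for tabular softmax policy gradient (Agarwal et al., 2021; Mei et al., 2020; Li et al., 2021). Those results concern a different objective and are not used here. The sine test function in Lemma 6.1 is a discrete form of the eigenfunction method of Kaplan (1963).

## 3 Definition of the Training Dynamics

**Example 3.1** (Zeyer et al., 2021). There are $T$ frames, a label $\mathtt a$ and a blank $\mathtt B$. The target is $(\mathtt a)$. The valid alignments match $\mathtt B^*\mathtt a^+\mathtt B^*$, so they correspond to the nonempty intervals in $\{1,\dots,T\}$.

**Definition 3.2** (Memory model). Frame $t$ outputs $\operatorname{softmax}(M[t])$, where $M\in\mathbb R^{T\times2}$. Put
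$$u_t=M[t,\mathtt a]-M[t,\mathtt B],\qquad r_t=e^{u_t},\qquad p_t=\frac{r_t}{1+r_t}.$$
Thus $p_t$ is the probability of $\mathtt a$ and $r_t$ is its odds. We set $r_t=0$ outside $\{1,\dots,T\}$.

The *weight* of an interval is the product of its odds. The intervals that end at $t$, and those that start at $t$, have total weights
$$\alpha_t=r_t(1+\alpha_{t-1}),\qquad \beta_t=r_t(1+\beta_{t+1}).$$
With $Z=\sum_t\alpha_t$, the CTC loss and the soft alignment are
$$L=\sum_t\ln(1+r_t)-\ln Z,\qquad q_t=\frac{r_t(1+\alpha_{t-1})(1+\beta_{t+1})}{Z}.\tag{1}$$
Decoding takes the more probable symbol in each frame.

**Definition 3.3** (Training). Training starts at $u=0$. We have $\partial L/\partial u_t=p_t-q_t$. *Gradient descent* on $M$ with step size $\eta\in(0,2]$ is therefore
$$u\leftarrow u+h(q-p),\qquad h=2\eta,$$
and each step advances the time $\tau$ by $h$. *Gradient flow* is $\dot u=q-p$, where the dot denotes $d/d\tau$.

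**Preliminaries 3.4.** The letters $c,C$ denote positive constants independent of $T$ and $\tau$. They may change from line to line, and for gradient descent they may depend on $\eta$. Unless stated otherwise, $o(1)$ refers to $T\to\infty$, uniformly over the frames and times considered. From Section 5 on, $T$ is sufficiently large.

We mostly work with the quantities
$$v_t=\frac1{r_t}-\ln r_t,\qquad g_t=(1+r_t)(1+\alpha_{t-1})(1+\beta_{t+1}).$$
Note that $dv/du=-1/p$ and $dr/dv=-r^2/(1+r)$. Also $1\le rv\le2$ for $r\le1$, and $rv\to1$ as $r\to0$. For two frames with $r_t\le r_j$,
$$r_j-r_t\le r_j^2(v_t-v_j),\qquad \frac{r_j-r_t}{1+r_j}\ge\frac14\min\{p_j,\;p_j^2(v_t-v_j)\}.\tag{2}$$
The second inequality follows by treating $r_t\le r_j/2$ and $r_t>r_j/2$ separately.

**Lemma 3.5.** *Along the flow, $v_t\le1+\tau$ and $r_t\le1+\tau$, and*
$$Z\dot v_t=Z-g_t=\sum_{j\le t-2}\alpha_j+\sum_{j\ge t+2}\beta_j-1-\alpha_{t-1}\beta_{t+1},\tag{3}$$
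$$Z(\dot v_{k+1}-\dot v_k)=(1+r_{k+1})(\alpha_{k-1}-\beta_{k+2})-(r_k-r_{k+1})(1+\alpha_{k-1})\beta_{k+2}.\tag{4}$$

*Proof.* We have $\dot v_t=1-q_t/p_t=1-g_t/Z\le1$ and $\dot r_t\le r_t(1-p_t)\le1$. For (3), split the intervals according to their position relative to $t$:
$$Z=\sum_{j<t}\alpha_j+r_t(1+\alpha_{t-1})(1+\beta_{t+1})+\sum_{j>t}\beta_j.$$
For (4), insert the recursions for $\alpha_k$ and $\beta_{k+1}$ into $g_k-g_{k+1}$. ∎

**Lemma 3.6** (Bell shape). *Under both dynamics, $r_t=r_{T+1-t}$ for all $t$, and $r_k\ge r_{k+1}$ for $k\ge T/2$. Moreover,*
$$\alpha_{k-j}-\beta_{k+1+j}\ge r_{k-j}-r_{k+1+j}\ge0\qquad(k\ge T/2,\ j\ge0).\tag{5}$$

*Proof.* Frame $k-j$ is at least as close to the center as frame $k+1+j$. So the bell shape implies (5), by comparing the sums term by term. In particular,
$$q_k-q_{k+1}=(\alpha_k-\beta_{k+1})/Z\ge0.$$
The map $u\mapsto u-he^u/(1+e^u)$ is nondecreasing for $h\le4$. Hence a gradient step preserves the bell shape. The flow is the limit $h\to0$. ∎

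**Definition 3.7.** Let $m=\lceil T/2\rceil$ and $\rho=r_m=\max_tr_t$. The *core* is $\{T-m,\dots,m+1\}$. It has two frames for even $T$ and three for odd $T$. All other frames are *outer*. We write
$$\Gamma_t=v_t-v_m,\qquad D_k=v_{k+1}-v_k,\qquad \delta_k=r_k-r_{k+1}.$$

## 4 Convergence to Zero Loss

**Theorem 4.1.** *For every $T$, both gradient flow and gradient descent satisfy $L\to0$. In particular, the error rate is eventually zero.*

*Proof.* As a function of $u$, the first term of $L$ in (1) has Hessian at most $\frac14I$, and $\ln Z$ is convex. A step therefore lowers $L$ by at least $h(1-h/8)|\nabla L|^2$. The flow has $\dot L=-|\nabla L|^2$.

Since $L\ge0$, there is a sequence of times along which $\nabla L\to0$ and $p$ converges. The likelihood $P=e^{-L}$ is a multilinear polynomial in $p$. The limit point is bell-shaped and satisfies
$$P>0,\qquad p_t(1-p_t)\,\partial P/\partial p_t=0\quad\text{for all }t.$$
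Since $L$ is monotone, it suffices to show that $P=1$ at this point.

If the support of $p$ has at most two frames, then $P=1-\prod_t(1-p_t)$, and stationarity forces $P=1$.

Otherwise, let $k$ be the last frame of the support, and put $a=p_{k-1}$ and $b=p_k$. If $a=1$, all interior frames of the support have $p_t=1$, so $P=1$.

Suppose instead that $0<b\le a<1$. Consider frames $1,\dots,k-2$. Let $X_0$ be the probability that they contain no label, $X_1$ that they contain exactly one run and it ends before $k-2$, and $X_2$ that they contain exactly one run and it ends at $k-2$. Then $X_2>0$, and
$$P=X_0(a+b-ab)+X_1(1-a)(1-b)+X_2\bigl(1-(1-a)b\bigr).$$
The equation $\partial_bP=0$ gives $X_0-X_1=X_2$. Hence $\partial_aP=X_2>0$, a contradiction.

Finally, the decoded alignment has probability at least $2^{-T}$, so it is valid once $P>1-2^{-T}$. ∎

**Remark 4.2.** For step sizes up to 2, the state reported in the memory-model simulation of Zeyer et al. (2021) is thus not a limit. The next section shows why such a state can look like one.

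## 5 Role of the Sequence Length

At initialization, $q_t$ is a parabola that strongly favors the center. We first show that training erases this preference almost completely.

**Lemma 5.1.** *For the flow, at time $\tau_1=\ln T$,*
$$v_m=(1+o(1))\tau_1,\qquad \max_t\Gamma_t\le\frac{C\ln^2T}{T},\qquad D_k\ge\frac{c\,(k-T/2)}{T^3}\quad(T/2<k<T).$$

*Proof.* **Step 1: times of order $1/T$.** For a bounded function $U$ on $[-\frac12,\frac12]$, draw $y<z$ with density proportional to $\exp\int_y^zU$. Let $Q[U](x)$ be the probability that $x\in[y,z]$.

The derivative of $Q[U](x)$ in a direction $\tilde U$ is the covariance of an indicator with $\int_y^z\tilde U$. So $Q$ is Lipschitz in the supremum norm. Let $U$ solve
$$\partial_sU=Q[U]-\tfrac12,\qquad U(\cdot,0)=0.$$

Divide $[-\frac12,\frac12]$ into $T$ equal cells, and let $U^T(\cdot,s)=Tu_t(s/T)$ on cell $t$. Then $|U^T|\le s$. For bounded $s$ we have $p_t=\frac12+O(1/T)$. Rounding $y,z$ to cell boundaries gives $q_t=Q[U^T]+O(1/T)$ on cell $t$. By Gronwall's inequality, $U^T\to U$ uniformly for bounded $s$. In particular, the continuous function $U(\cdot,s)$ is even and nonincreasing in $|x|$.

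Put $\mu(s)=-U(0,s)$ and $F(x)=-\int_0^xU$. Define
$$J=\int_0^{1/2}e^{-F},\qquad H=\iint_{0<y<z<1/2}e^{F(y)-F(z)},\qquad R=\frac{2H}{J^2}.$$
The intervals containing $0$ have total weight $J^2$, and the others have total weight $2H$. Hence
$$\frac{d\mu}{ds}=\frac12-\frac1{1+R},\qquad R=\mathbb E\,e^{2F(Y)},\tag{6}$$
where $Y$ is the minimum of two independent samples from the density $e^{-F}/J$.

Since $Q[0](x)=\frac12-2x^2$, we have $F(x)=\frac23sx^3+O(s^2)$. So $R>1$ and $\mu>0$ for small $s>0$. While $\mu>0$, we have $F(y)\ge\mu y$ and thus $R>1$. Therefore $\mu$ increases forever.

The density $e^{-F}/J$ is at most $1/J$. This gives $\mathbb EY\ge J/3$ and $R-1\ge2\mu J/3$. Also $U\ge-s/2$, which gives $H\ge c/s$ for $s\ge1$. So either $R\ge2$ or $J^2\ge c/s$. In both cases,
$$\frac{d\mu}{ds}\ge c\min\{1,\mu/\sqrt s\}\qquad(s\ge1).$$
Inserting $\mu\ge\mu(1)$ gives $\mu\ge c\sqrt s$, and inserting this gives $\mu\ge cs$. Now $J\le1/\mu$ gives $R\ge cs$, so $d\mu/ds\to\frac12$.

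Thus, for any sufficiently large constant $s_0$ and all large $T$, we have $u_m<-\tau/5$ at $\tau=s_0/T$.

**Step 2: upper bounds.** Let $s_0/T\le\tau\le1$, and suppose $u_m\le-\tau/5$. Since $u_t\ge-\tau$, each interval of length at most $1/\tau$ has weight at least $1/e$. Hence $Z\ge cT/\tau$, and
$$q_m\le\frac{\rho}{(1-\rho)^2Z}\le\frac1{u_m^2Z}\le\frac{C}{T\tau},$$
with $C$ independent of $s_0$. Since $p_m>\frac14$, a large $s_0$ gives $\dot u_m<-\frac15$. So the supposition persists up to $\tau=1$.

The oscillation $\omega=u_m-u_1$ satisfies $\dot\omega\le q_m$. On $[1,\tau_1]$, as long as $\omega\le1$ and $u_m\le-\frac15$, we have $Z\ge T\rho/e$ and hence $q_m\le C/T$. Also $p_m\ge1/(2+\tau)$ by Lemma 3.5. So both conditions persist, $\dot v_m=1-o(1)$ on this interval, and
$$\omega(\tau_1)\le\int_0^{\tau_1}q_m\,d\tau\le\frac{C\ln T}{T}.$$
At time $\tau_1$ we have $|dv/du|\le C\ln T$. The first two claims follow.

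**Step 3: lower bound.** For $\tau\le1/T$, all interval weights lie in $[1/e,e]$. The termwise comparison of $\alpha_k$ with $\beta_{k+1}$ leaves $2k-T$ terms of $\alpha_k$ unmatched. So $q_k-q_{k+1}\ge c(2k-T)/T^2$ at these times.

At all times, the gap $y=u_k-u_{k+1}$ satisfies $\dot y\ge(q_k-q_{k+1})-p_my$. Moreover,
$$\exp\Bigl(-\int_0^{\tau_1}p_m\Bigr)=\rho(\tau_1)\exp\Bigl(-\int_0^{\tau_1}q_m\Bigr)\ge\frac{\rho(\tau_1)}2.$$
Hence $y(\tau_1)\ge c(2k-T)T^{-3}\rho(\tau_1)$. Finally, $D_k\ge y/\rho$. ∎

For gradient descent, put $n_t=1-g_t/Z$. One step changes $v_t$ by exactly
$$hn_t+\Psi(r_t,n_t),\qquad \Psi(r,n)=\frac{e^{hpn}-1-hpn}{r},\quad p=\frac r{1+r}.\tag{7}$$
For $r\le1$ and bounded $n$, we have $0\le\Psi\le Cr$, $|\partial_n\Psi|\le Cr$ and $|\partial_r\Psi|\le Cn^2$.

**Lemma 5.2.** *For gradient descent with fixed $\eta$, let $\tau_1$ be the first multiple of $h$ after $\ln T$. Then $v_t(\tau_1)=\tau_1+O(\ln\ln T)$ for all $t$.*

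*Proof.* Initially $q_t=2t(T+1-t)/(T(T+1))$. After one step,
$$u_t=\frac h{2T}-\frac{2h\,(t-\frac{T+1}2)^2}{T(T+1)}.$$
Measure distances from the center in units of $T^{2/3}$. Define $J,H,R$ as above, but on $(0,\infty)$ and with $F(x)=\frac23hx^3$.

By dominated convergence, the intervals containing $m$ have total weight $(J^2+o(1))T^{4/3}$. By Fatou's lemma, the total weight of the others, divided by $T^{4/3}$, has lower limit at least $2H$. The second identity in (6) gives $R>1$, so $q_m\le\frac12-c$. After two steps, therefore, $-2h\le u_t\le-c$ for all $t$.

We continue by induction up to $\tau_1$. As long as $u_m\le-c$, $u_m-u_1\le2h+1$ and all $v_t\le2\ln T$, we have $q_t\le C/T$ and $n_t=1-O(\ln T/T)$. So each $u_t$ decreases, and $u_m-u_1$ grows by at most $C/T$ per step.

By (7), $v_t$ grows by at least $h/2$ per step, which gives $r_t\le C/\tau$. The increment of $v_t$ is then $h+O(1/\tau)+O(\ln T/T)$. Summing closes the induction and proves the claim. ∎

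**Theorem 5.3** (Lower bound). *Let $\nu=\frac23$ for gradient flow, and $\nu=\frac13$ for gradient descent with fixed $\eta\in(0,2]$. Fix $\varepsilon>0$. Uniformly for $T\ln T\le\tau\le(\nu-\varepsilon)T^2\ln T$,*
$$\max_tp_t=\frac{1+o(1)}T,\qquad L=1+o(1).$$
*In particular, the error rate is 100% throughout this period.*

*Proof.* We have $\max_t\Gamma_t(\tau_1)\le d$, where $d=C\ln^2T/T$ for the flow and $d=C\ln\ln T$ for gradient descent. In both cases $d=T^{1-3\nu+o(1)}$.

Call $[T^{2/3},T-T^{2/3}]$ the *bulk*. We show that the condition
$$\rho\le2/\ln T,\qquad \rho\,\Gamma_t\le(\ln T)^{-1/2}\ \text{ in the bulk}\tag{8}$$
persists from $\tau_1$ to $(\nu-\varepsilon)T^2\ln T$. We treat the flow first.

While (8) holds, (2) gives $r_t=(1-o(1))\rho$ in the bulk. Hence $Z=(1+o(1))T\rho$, and $\dot v_m=1-(1+o(1))v_m/T$. Comparison with linear equations gives
$$\rho=\frac{1+o(1)}{T(1-e^{-\tau/T})},\qquad \Theta(\tau):=\int_{\tau_1}^\tau\frac{\rho^2}{Z}=(1+o(1))\frac{\tau}{T^2}+o(1).\tag{9}$$

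The function $g_t$ is a power series in the odds with nonnegative coefficients. Compare it with its value at the constant sequence $\rho$ on $\mathbb Z$, which is at least $g_m$. Bounding each partial derivative by its value at that sequence yields
$$g_m-g_t\le\frac{1+\rho}{(1-\rho)^2}\sum_{j\in\mathbb Z}\rho^{\max(|j|-1,0)}(\rho-r_{t+j}).$$

For $t\in\mathbb Z$, define
$$\psi_t=d+4T\bigl(e^{-t/\sqrt T}+e^{-(T+1-t)/\sqrt T}\bigr),\qquad Y=\max\Bigl\{1,\max_{1\le t\le T}\Gamma_t/\psi_t\Bigr\}.$$
Then $\rho-r_t\le\rho^2Y\psi_t$ for all $t\in\mathbb Z$. Inside $\{1,\dots,T\}$ this follows from (2), and outside it follows from $\psi_t\ge4T\ge1/\rho$.

Since $\psi_{t+j}\le e^{|j|/\sqrt T}\psi_t$, we obtain
$$\dot\Gamma_t=\frac{g_m-g_t}Z\le(3+o(1))\frac{\rho^2}Z\,Y\psi_t.\tag{10}$$
So $Y\le e^{(3+o(1))\Theta}$. In the bulk, $\psi_t\le2d$, and therefore
$$\rho\,\Gamma_t\le Cd\Bigl(\frac1T+\frac1\tau\Bigr)e^{(3+o(1))\tau/T^2}.$$
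This is $O(\ln\ln T/\ln T)$ for $\tau\le T^2$. It is at most $T^{-3\varepsilon+o(1)}$ for $T^2\le\tau\le(\nu-\varepsilon)T^2\ln T$. Together with (9), this strictly improves (8), so (8) persists.

For gradient descent, use induction over the steps and replace the integral in (9) by the corresponding sum. By (7), the increment of $v_m$ has an additional $o(1)$ term, which leaves (9) unchanged. In particular, $n_t=e^{-\tau/T}+o(1)$.

The increment of $\Gamma_t$ has the additional term $\Psi(r_t,n_t)-\Psi(\rho,n_m)$, which is at most
$$C\rho\,|n_t-n_m|+C\bigl(e^{-2\tau/T}+o(1)\bigr)\rho^2Y\psi_t.$$
The first summand changes the main term $h(n_t-n_m)$ by a factor $1+o(1)$. The $o(1)$ part of the second summand is absorbed in (10). The remaining part changes $Y$ by a factor $1+o(1)$ in total, because the sum of $e^{-2\tau/T}\rho^2$ over the steps is $O(1/\tau_1)$. So (8) persists here too.

For $\tau\ge T\ln T$, both $\sum_tr_t$ and $Z$ are $1+o(1)$. The theorem follows from (1) and (9). ∎

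**Remark 5.4.** The constant $\frac23$ has a simple origin. The flow leaves differences of size about $1/T$ between the $v_t$ in the bulk. These must grow to size $T$, and their growth rate is $3/T^2$.

## 6 Convergence to a Peak

From now on we consider the flow. We use a second clock $\theta$ with $d\theta=d\tau/Z$, and a prime denotes $d/d\theta$. Thus
$$v_t'=Z-g_t,\qquad r_t'=\frac{r_t^2(g_t-Z)}{1+r_t},\qquad \Theta'=\rho^2.$$

**Lemma 6.1** (Gaps grow).

*(a) If $(1+r_{m+1})\beta_{m+3}\le\frac12$, then*
$$D_k'\ge\tfrac12(r_{k-1}-r_{k+2})\quad(m<k<T),\qquad (v_k-v_{m+1})'\ge\tfrac12(\rho-r_{k+1})\quad(m+2\le k\le T).$$

*(b) If $\rho\le\frac18$, then (a) applies, and*
$$D_k'\ge\delta_{k-1}+(1-2\rho)\delta_k+\delta_{k+1}\quad(T/2<k<T),\qquad \Gamma_k'\ge\tfrac14(\rho-r_{k+1})\quad(m+2\le k\le T).$$

*(c) For a frame $K$ with $X=K-T/2\ge3$, put*
$$E_K=\sum_{T/2<k<K}\sin\Bigl(\frac{\pi(k-T/2)}X\Bigr)D_k.$$
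*Then $E_K\le\Gamma_K$ and $E_K(\tau_1)\ge cX^2/T^3$. If $\rho\le\frac18$, then*
$$E_K'\ge\Bigl(1+2\cos\frac\pi X-2\rho\Bigr)\frac{r_K^2}{1+\rho}\,E_K.$$

*Proof.* (a) Let $k>m$. By (5),
$$\alpha_{k-1}\ge r_k(1+\beta_{k+3}),\qquad \beta_{k+2}\le r_{k+1}(1+\beta_{k+3}).$$
These give
$$\delta_k(1+\alpha_{k-1})\le(1+r_k)\frac{\delta_k\alpha_{k-1}}{r_k}\le(1+r_k)(\alpha_{k-1}-\beta_{k+2}).$$
The bell shape and the hypothesis give $(1+r_k)\beta_{k+2}\le\frac12$. So the subtracted term in (4) is at most $\frac12(\alpha_{k-1}-\beta_{k+2})$, and (5) proves the first inequality. Summing it proves the second.

(b) We have $(1+\alpha_{k-1})\beta_{k+2}\le\rho/(1-\rho)^2\le2\rho$, so (4) and (5) give the first inequality. For odd $T$ it implies
$$D_m'\ge\delta_{m+1}-2\rho\,\delta_m,\tag{11}$$
because $\delta_{m-1}=-\delta_m$. For even $T$, $D_m=0$. Adding $D_m'$ to the second inequality in (a) gives the bound on $\Gamma_k'$.

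(c) The first two claims follow from $D_k\ge0$ and Lemma 5.1. Let $\phi_k$ denote the sine factor. Both $\phi_k$ and $\delta_k$ change sign under $k\mapsto T-k$, and $\phi_K=0$. Summation by parts gives
$$\sum_{T/2<k<K}\phi_k(\delta_{k-1}+\delta_{k+1})=2\cos\frac\pi X\sum_{T/2<k<K}\phi_k\delta_k+\phi_{K-1}\delta_K.$$
Now use (b), $\delta_K\ge0$ and $\delta_k\ge r_K^2D_k/(1+\rho)$. ∎

Write $z=Z-1$ and $S=\sum_tr_t^2$.

**Lemma 6.2.** *For all $\tau\ge T^2$ we have $z\ge0$. If $\rho\le T^{-1/100}$ and $S\ge40\rho^2$ on an interval $[T^2,\bar\tau]$, then $z\le5\rho$ on that interval.*

*Proof.* Differentiating $Z$ gives
$$z'=\sum_tw_t(g_t-Z),\qquad w_t=\frac{r_t^2g_t}{(1+r_t)^2}\ge\frac{r_t^2}{1+r_t}.\tag{12}$$
If $z\le0$, then $z'\ge\sum_tw_tr_t>0$.

When $\rho=o(1)$, we have $w_t=(1+o(1))r_t^2$ and $0\le g_t-1\le(3+o(1))\rho$. If also $S\ge40\rho^2$ and $z\ge5\rho$, then
$$(z-5\rho)'\le-\tfrac13zS+5\rho^2z\le-\rho S.$$
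So each of the two inequalities persists once it holds.

On $[T^2/2,T^2]$, (8) and (9) show that $z=o(1)$, $S\ge40\rho^2$, and both restoring speeds are at least $c/T^2$. Both inequalities therefore hold at time $T^2$. ∎

The next lemma is the main step. It shows that the core separates from its neighbors while all label probabilities are still small. Put
$$W=T^{1/200},$$
and let $\tau_*$ be the first time after $T^2$ at which $v_m=W$. This time is finite: Theorem 4.1 and $(1-p_m)^T\le1-e^{-L}$ imply $\rho\to\infty$. On $[\tau_1,\tau_*]$ we have $\rho=o(1)$, so all parts of Lemma 6.1 apply.

**Lemma 6.3** (Separation). *We have $D_{m+1}(\tau_*)\ge cW$. For odd $T$, also $D_m(\tau_*)\ge cW$.*

*Proof.* Choose $K$ with $21\le K-T/2<22$. Let $\tau_2=0.66\,T^2\ln T$, and let $\tau_3$ be the first time after $T^2$ at which $\rho=T^{-1/100}$. Then $\tau_2<\tau_3<\tau_*$.

**Step 1: $\Gamma_K(\tau_3)\ge W$.** Suppose not. By monotonicity, $\Gamma_K<W$ on $[\tau_1,\tau_3]$. Then $r_K=(1-o(1))\rho$ on this interval, by (8) before time $T^2$ and by (2) afterwards. In particular $S\ge40\rho^2$, so $0\le z\le5\rho$ on $[T^2,\tau_3]$.

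Since $1+2\cos(\pi/21)>2.97$, Lemma 6.1(c) gives
$$W>E_K(\tau_3)\ge cT^{-3}e^{2.97\,\Theta(\tau_3)}.\tag{13}$$
We show that $\Theta(\tau_3)$ is too large for this to hold.

By (8) and (9), $3\Theta(\tau_2)=(1.98+o(1))\ln T$, and both $\rho(\tau_2)$ and $S(\tau_2)$ equal $(1+o(1))/T$. On $[\tau_2,\tau_3]$,
$$(\ln\rho)'\le(3+o(1))\rho^2-(1-o(1))z\rho.\tag{14}$$

To bound $\int z\rho\,d\theta$ from below, use $Z\ge1$ and (12):
$$S'\le2\rho\sum_tw_t(g_t-1)\le2\rho\,(z'+2zS).$$
Put $f=\rho/S$. We also have $S'/S\le7\rho^2$ and $-\rho'/\rho\le\rho z\le5\rho^2$, so $-f'\le12\rho^2f$. Consequently,
$$(\ln S-2fz)'\le4z\rho-2zf'\le4z\rho+\frac{24z\rho^3}S\le5z\rho.$$
Here $0\le fz\le\frac18$ and $S(\tau_3)\ge T^{-0.02}$. Integrating over $[\tau_2,\tau_3]$ gives
$$\int z\rho\,d\theta\ge(0.196-o(1))\ln T.$$

Integrating (14) now yields
$$3\Theta(\tau_3)\ge(1.98+0.99+0.196-o(1))\ln T.$$
The right side of (13) therefore exceeds $T^{0.1}$, a contradiction.

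**Step 2: moving the gap inward.** Consider the period from the last time before $\tau_*$ at which $v_m=2W$ until $\tau_*$. It lies after $\tau_3$, and $c/W\le\rho\le C/W$ throughout. Since $v_m'\ge1-g_m\ge-4\rho$, its $\theta$-length is at least $cW^2$. Cut it into $K-m\le22$ pieces of equal $\theta$-length.

Suppose $k\ge m+2$ and $\Gamma_{k+1}\ge cW$ at the start of a piece. This bound persists, and (2) gives $\rho-r_{k+1}\ge c/W$ on the piece. By Lemma 6.1(b), $\Gamma_k\ge cW$ at its end, with a smaller constant.

After $K-m-2$ pieces we have $\Gamma_{m+2}\ge cW$. On the next piece, Lemma 6.1(a) gives $D_{m+1}'\ge c/W$. So $D_{m+1}\ge cW$ from the end of that piece until $\tau_*$.

Let $T$ be odd, and consider the last piece. Whenever $D_m\le W$, we have $r_{m+1}\ge c/W$, and (2) gives $\delta_{m+1}\ge c/W$. By (11), $D_m'\ge c/W-C/W^2$ at all such times. Hence $D_m(\tau_*)\ge cW$. ∎

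We next show that the separation is permanent. Write
$$x=r_{m+1},\qquad A=\sum_{t\text{ outer}}r_t,\qquad \Pi=\prod_{t\in\text{core}}(1+r_t),\qquad V_k=v_k-\max\{v_{m+1},v^*\},$$
where $v^*=\frac14-\ln4$ is the value of $v$ at odds $4$. Derivatives of $V_k$ are right derivatives. Note that $V_k\le\Gamma_k$.

**Lemma 6.4.** *For all $\tau\ge T^2$:*

*(a) $r_{m+2}\le C/W$ and $(1+x)\beta_{m+3}\le\frac19$.*

*(b) If $\rho\ge4$, then $Z\dot v_{m+2}\ge\alpha_m/2$, and $\dot v_k\ge\frac12$ for $k\ge m+3$.*

*(c) $A\le C$ and $Z\le C\Pi$.*

*(d) $\dot V_k\ge c\min\{p_m,\,p_m^2\Gamma_k\}$ for $k\ge m+3$.*

*Proof.* Up to $\tau_*$ we have $\rho\le2/W$, so (a) holds and (b) is vacuous. From $\tau_*$ on, we show that the conditions
$$r_{m+2}\le W^{-1/2},\qquad v_{m+3}\ge20(1+x)\tag{15}$$
persist. Both hold strictly at $\tau_*$.

Under (15), $\beta_k=(1+o(1))r_k$ for $k\ge m+2$, and $(1+x)\beta_{m+3}\le\frac19$. So Lemma 6.1(a) applies. If $\rho\ge4$, then $\alpha_m\ge4$, and (3) gives
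$$Z\dot v_{m+2}\ge\alpha_m-1-x(1+\alpha_m)\beta_{m+3}\ge\alpha_m/2.$$
In this case also $Z\ge4$ and $\alpha_{m+2}\le r_{m+2}(1+Z)$, so $g_{m+3}/Z\le\frac14+o(1)$. Hence $\dot v_k\ge\dot v_{m+3}\ge\frac12$ for $k\ge m+3$. This proves (b) under (15).

Now $V_{m+2}$ is nondecreasing, by Lemma 6.1(a) when $x\le4$ and by (b) when $x\ge4$. Lemma 6.3 gives $v_{m+2}\ge cW$. So $r_{m+2}\le C/W$, which strictly improves the first condition in (15).

If the second condition holds with equality, then $\rho\ge x\ge cW$, so $\dot v_{m+3}\ge\frac12$. On the other hand, (3) and $Z\ge x(1+\alpha_m)$ give
$$\dot x\le\frac{x(1+\alpha_m\beta_{m+2})}Z\le\frac1{1+\alpha_m}+\beta_{m+2}=o(1).$$
So this condition cannot fail either. This proves (a) and (b).

The intervals that meet the core have total weight at most $\Pi(1+\beta_{m+2})^2$. The others have total weight at most $(1+o(1))A$. Hence $Z\le2\Pi(1+A)$, and $L\ge A/2-\ln(2+2A)$. Since $L\le L(T^2)\le2$, this proves (c).

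If $x\le4$, then (c) gives $Z\le C(1+\rho)$, and (d) follows from Lemma 6.1(a) and (2). If $x\ge4$, it follows from (b). ∎

**Theorem 6.5** (The lower bound is sharp). *Fix $\varepsilon>0$. Along the flow, uniformly for $\tau\ge(\frac23+\varepsilon)T^2\ln T$,*
$$L=o(1),\qquad p_m=1-o(1),\qquad \sum_{t\text{ outer}}p_t=o(1).$$

*Proof.* For $\tau\ge T^2$, either $\rho>\frac18$ or $1\le Z\le\frac87\sum_tr_t$. So $p_m\ge c/T$. Moreover, for $k\ge m+3$,
$$V_k\ge10T\quad\Longrightarrow\quad p_m\ge\frac c{k-T/2},\tag{16}$$
because the frames from $k$ on and their mirror images then have total odds at most $\frac19$.

Put $\zeta=1/\ln\ln T$ and $K=\lceil T/2+\zeta T\rceil$.

**Step 1: a macroscopic gap.** Suppose $T^2\le\tau\le\tau_*$ and $\Gamma_K\le\zeta T$. By (12), $Z$ decreases whenever it exceeds $\max_tg_t=1+o(1)$. So $Z=1+o(1)$, and
$$1/r_K\le1/\rho+\Gamma_K\le(1+o(1))T.$$
Lemma 6.1(c) gives $\dot E_K\ge(3-o(1))E_K/T^2$, with $E_K(T^2)\ge c\zeta^2/T$ and $E_K\le\zeta T$. Hence, by time $(\frac23+o(1))T^2\ln T$, either $\Gamma_K$ reaches $\zeta T$ or $\tau_*$ occurs.

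The bound $A\le C$ gives $v_K\ge c\zeta T$. So $\Gamma_K\ge c\zeta T$ whenever $v_m\le W$. Whenever $v_m\ge W$, Lemma 6.1(b) shows that $\Gamma_K$ is nondecreasing. Thus $\Gamma_K\ge c\zeta T$ at all times after $(\frac23+o(1))T^2\ln T$.

**Step 2: concentration.** Lemma 6.4(d) now gives $\dot V_K\ge c\zeta/T$. After a further time $O(T^2/\zeta)$, we have $V_K\ge10T$ permanently. By (16), $p_m\ge c/(\zeta T)$.

Let $V=V_{m+3}$. It has been nondecreasing since $\tau_1$, so $V\ge cT^{-3}$ by Lemma 5.1. It now satisfies
$$\dot V\ge c\min\Bigl\{\frac1{\zeta T},\frac V{(\zeta T)^2}\Bigr\}.$$
Thus $V$ reaches $10T$ after a further time $O(\zeta^2T^2\ln T+T^2)$. From then on, $p_m\ge c$ and $\dot V\ge c$. After a further time $T^2$, we have $A\le2r_{m+2}+C/T=o(1)$ permanently.

**Step 3: the peak rises.** For $t=m$, the two sums in (3) involve only outer frames. Hence $Z\dot v_m\le-1+o(1)$. With $Z\le C(1+\rho)^3$ and $\rho\ge c$, this gives $\dot\rho\ge c/\rho^2$. After a further time $T^2$, we have $\rho\ge cT^{2/3}$ permanently.

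An alignment is valid whenever frame $m$ carries the label and all outer frames are blank. So $e^{-L}\ge p_me^{-A}=1-o(1)$. Steps 2 and 3 take total time $o(T^2\ln T)$. ∎

## 7 Role of the Parity of $T$

**Theorem 7.1** (Width of the peak). *Consider the flow for sufficiently large $T$.*

*(a) As $\tau\to\infty$, $p_t\to1$ on the core and $p_t\to0$ on the outer frames. The limiting peak has two frames for even $T$ and three frames for odd $T$.*

*(b) If $T$ is odd, then $p_{m\pm1}\le CT^{-1/200}$ for $T^2\le\tau\le\exp(T^{1/300})$. Hence the decoded peak has exactly one frame from time $(\frac23+o(1))T^2\ln T$ until $\exp(T^{1/300})$.*

*Proof.* (a) In this part $T$ is fixed, and $o(1)$ refers to $\tau\to\infty$.

We know that $\rho\to\infty$. For $\rho\ge4$, in either parity, $\Pi\le2\alpha_m(1+x)$. Lemmas 6.4 and 3.5 then give
$$\dot v_{m+2}\ge\frac c{1+x}\ge\frac c{2+\tau}.$$
So all outer odds tend to zero. For even $T$ we have $x=\rho$, and the proof is complete.

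Let $T$ be odd. Then
$$\alpha_{m-1}=\beta_{m+1}=(1+o(1))x,\qquad \alpha_m=(1+o(1))\rho(1+x),\qquad Z=(1+o(1))\rho(1+x)^2.$$
Equation (3) at $t=m$ and at $t=m+2$ gives
$$\dot\rho=(1+o(1))\frac{1+x^2}{(1+x)^2}\ge\frac12-o(1),\qquad \dot v_{m+2}\le\frac{1+o(1)}{1+x}.$$

Suppose that $\ell=\liminf x$ is finite. Integrating both bounds gives
$$\rho\,r_{m+2}\ge\frac\rho{v_{m+2}}\ge\frac{1+\ell}2-o(1).$$
At late times with $x\le\ell+1$, equation (3) at $t=m+1$ then gives
$$-Z\dot v_{m+1}\ge1+\frac{(1+x)(1+\ell)}2-x-o(1)\ge1+\frac{x(x-1)}2-o(1)\ge\frac12.$$
At these times $Z=O(\tau)$, so $v_{m+1}$ decreases at a rate of order at least $1/\tau$. This rate is not integrable. Hence $x$ eventually exceeds $\ell+1$ and cannot return below it. This contradicts the definition of $\ell$, so $x\to\infty$.

(b) Up to $\tau_*$, the claim follows from $\rho\le2/W$. After $\tau_*$, and as long as $x\le1$, equations (4), (5) and Lemma 6.1(a) give
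$$D_m'\ge-C\delta_mr_{m+2},\qquad D_{m+1}'\ge\delta_m/2.$$
Also $r_{m+2}\le2/v_{m+2}\le2/D_{m+1}$. Hence $D_m+C\ln D_{m+1}$ is nondecreasing for a suitable constant $C$.

Lemma 3.5 gives $D_{m+1}\le1+\tau$ and $v_m\ge-\ln(1+\tau)$. With Lemma 6.3,
$$v_{m+1}=v_m+D_m\ge cW-C\ln(1+\tau).$$
For $\tau\le\exp(T^{1/300})$, the right side is at least $cW/2$. So $x\le1$ persists, and in fact $x\le C/W$. Theorem 6.5 gives the statement about decoding. ∎

**Remark 7.2.** Zeyer et al. (2021) call an alignment peaky when it has the largest possible number of blanks, which here means a single label frame. For large $T$, the limit is never peaky in this strict sense, but it misses by at most two frames. For odd $T$, a run of the flow that stops at any polynomial time after the plateau shows the strict form.

## 8 Conclusions

Permanent failure of CTC training does not carry over from the feed-forward network to the memory model. It is replaced by a delay of order at least $T^2\ln T$. For gradient flow we determined this delay with its leading constant. We also showed that training selects a peak of two or three frames, although peaks of every width are optimal.

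The results concern one target label and exactly uniform initialization. The upper bound on the delay and the widths are proved for gradient flow and large $T$. For a fixed step size, we proved convergence and the lower bound. A matching upper bound in that case, and the extension to longer transcripts, are not addressed here.
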